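# Dimension Reduction for $k$-Segmentation: the Exponent 2/5

Claude

*Autonomous unpublished manuscript*

## Abstract

Video, sensor and market signals often have thousands of features, yet are segmented into few linear pieces. We ask how many features are needed to preserve, within a factor $1\pm\varepsilon$, the least-squares cost of every partition of time into at most $k$ intervals. The SVD gives $O(k/\varepsilon)$ features. We show that an offline, data-dependent linear map needs only about
$$\min\{(k/\varepsilon)^{2/5},\ \varepsilon^{-2}\log (k/\varepsilon)\}$$
features, whatever the length and dimension of the signal. For every $k\ge3$ we prove a lower bound for linear maps that matches our upper bound up to a factor $O(\log^{13/5}(1/\varepsilon))$. For constant $k\geq 3$, even nonlinear maps cannot improve the exponent $2/5$. Our analysis also gives a summary of $O((k/\varepsilon)\log^6(1/\varepsilon))$ numbers for all these costs, which is nearly optimal for $k\ge3$.

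## 1 Introduction

Splitting a recording into scenes or regimes is a common first step in analysing it. The output is a short list of breakpoints, but the input may have a long feature vector at every time step. It is natural to ask how much of this input the choice of breakpoints depends on.

Rosman, Volkov, Feldman, Fisher and Rus [16] compress a signal of $n$ points in $\mathbb R^d$ into a coreset of $O(k\log n/\varepsilon^2)$ blocks. Each block is projected on its own subspace of dimension $O(1/\varepsilon^2)$. They observe that in experiments the dimension can often be much smaller. We determine how small it can be in the worst case, when one linear map is used for the whole signal and the task is to compare choices of breakpoints.

### 1.1 Main Contribution

Our results are as follows.

(i) Every signal has a linear image of dimension
$$O\big(\min\{(k/\varepsilon)^{2/5}\log^{13/5}(k/\varepsilon),\ \varepsilon^{-2}\log(k/\varepsilon)\}\big)$$
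that preserves the cost of every partition into at most $k$ intervals (Theorem 3).

(ii) For $k\ge3$, this is optimal among linear maps up to a factor $O(\log^{13/5}(1/\varepsilon))$, and up to a constant if $k\ge\varepsilon^{-7}$. Also for $k\ge 3$, arbitrary maps need dimension $\Omega(\varepsilon^{-2/5})$. Orthogonal projections, including the SVD, need $\Omega(k/\varepsilon)$ (Theorem 5).

(iii) The same costs can be recovered from $O((k/\varepsilon)\log^6(1/\varepsilon))$ numbers. For $k\ge3$, $\Omega(k/\varepsilon)$ words of $O(\log n)$ bits are necessary (Theorems 4 and 6).

**Scope.** Our queries specify breakpoints, and each interval is charged for its best line. The coreset of [16] answers more general queries, which also specify the lines in $\mathbb R^d$. Our constructions are offline.

### 1.2 Problem Statement

A signal $p=(p_1,\dots,p_n)$ in $\mathbb R^d$ is viewed as an $n\times d$ matrix. For an interval $I\subseteq[n]$, write $\|p\|_I^2=\sum_{t\in I}\|p_t\|^2$. Throughout, $\varepsilon\in(0,1/10]$, dimensions are positive integers, and hidden constants are absolute.

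**Definition 1** (partition cost). *Let $c_I(p)=\min_\ell\|p-\ell\|_I^2$, where $\ell$ ranges over affine functions $\mathbb R\to\mathbb R^d$. A $k$-partition $\pi$ is a partition of $[n]$ into at most $k$ intervals. Its cost is*
$$\operatorname{cost}(p,\pi)=\sum_{I\in\pi}c_I(p).$$

The minimum over $\pi$, denoted OPT, is the cost of the $k$-segment mean. Consecutive pieces need not meet.

**Definition 2** ($(k,\varepsilon)$-embedding). *A signal $q=(q_1,\dots,q_n)$ in $\mathbb R^m$ is a $(k,\varepsilon)$-embedding of $p$ with offset $\Delta\ge0$ if every $k$-partition $\pi$ satisfies*
$$|\operatorname{cost}(q,\pi)+\Delta-\operatorname{cost}(p,\pi)|\le\varepsilon\operatorname{cost}(p,\pi).$$
*It is linear if $q_t=Gp_t$ for one matrix $G$ and all $t$. We then write $q=Gp$.*

Our upper bound has $\Delta=0$, and our lower bounds allow every $\Delta\geq0$. Optimizing the breakpoints on $q$ gives a $\frac{1+\varepsilon}{1-\varepsilon}$-approximation for $p$. This remains true under any constraints or nonnegative penalties on the breakpoints.

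### 1.3 Related Work

**Coresets and the SVD.** The projection step of [16] comes from Feldman, Schmidt and Sohler [6]. A $k$-partition defines an orthogonal projection of $\mathbb R^n$ of rank at most $2k$. Hence the projection-cost preserving sketches of Cohen et al. [4] give a $(k,\varepsilon)$-embedding of dimension $\lceil2k/\varepsilon\rceil$, with an offset. This is the closest earlier bound that we know for our problem.

**Random Projections.** Makarychev, Makarychev and Razenshteyn [13] preserve all $k$-means costs in dimension $O(\varepsilon^{-2}\log(k/\varepsilon))$, which covers piecewise constant segmentation. Our second upper bound is the analogue for linear pieces, although their map is oblivious and ours is not. Our first bound is polynomially smaller than both [4] and [13] when $k\le\varepsilon^{-4+\Omega(1)}$. Recent dimension reductions for time series [5, 14] concern distances between curves. Larsen and Nelson [11] used Gaussian vectors as hard inputs for linear maps, and we use both that idea and their theorem.

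**Rank Reduction.** Barvinok [3] and Pataki [15] showed that $R$ linear constraints on a positive semidefinite matrix can be kept exactly at rank $O(\sqrt R)$. Jain [10] obtained the sharp Johnson–Lindenstrauss bound by reducing rank with a random walk on symmetric matrices. Algorithm 1 is a walk of this kind, modelled on that of Lovett and Meka [12], and we claim no novelty for it. The new ingredient of our upper bounds is the decomposition of interval costs in Lemmas 8 and 9. It uses bottom-up merging, a familiar segmentation tool (see [1]), and a selection of terms reminiscent of hyperbolic cross approximation.

Section 2 presents the constructions, Section 3 the lower bounds, and Section 4 the remaining questions. Complete proofs follow in the supplementary material.

## 2 A Low-Dimensional Embedding for $k$-Segment Mean

The construction rests on three observations.

i) After applying $G$, the cost of an interval is the inner product of $G^TG$ with the scatter matrix of its residuals.

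ii) All these scatter matrices are, up to small errors, short combinations of *test matrices* whose norms sum to about $k$.

iii) We can remove a quarter of the $r$ current dimensions while preserving about $r^2$ tests exactly, and changing every other test by about $r^{-1/2}$ times its norm.

If the largest tests are preserved exactly, the others have norm at most about $k/r^2$. One round then has error about $k/r^{5/2}$, so we can continue until $r\approx(k/\varepsilon)^{2/5}$.

### 2.1 Computing the Embedding

**Theorem 3.** *For every signal $p$ and every $k\ge1$, there is a linear $(k,\varepsilon)$-embedding with offset $0$ and dimension*
$$m=O\big(\min\{(k/\varepsilon)^{2/5}\log^{13/5}(k/\varepsilon),\ \varepsilon^{-2}\log(k/\varepsilon)\}\big).$$
*It can be found with an expected polynomial number of real arithmetic operations and symmetric eigendecompositions.*

Algorithm 2 gives the first bound, and a different choice of tests gives the second. The proof is in Section E. Matrices carry the inner product $\langle A,B\rangle=\operatorname{tr}(A^TB)$.

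---
**Algorithm 1:** ReduceRank$(r,\mathcal A)$

**Input:** $r\ge6$ and a set $\mathcal A$ of at most $r^2/32$ symmetric $r\times r$ matrices.
**Output:** Matrices $Z$ and $G$; see Lemma 10.

1. Set $Z:=0$ and $\gamma:=r^{-3}$.
2. Let $V$ be the span of the eigenvectors of $Z$ with eigenvalues in $(-1+\gamma,1-\gamma)$. If $\dim V\le r/2$, go to line 5.
3. Take an orthonormal basis of the space of symmetric matrices that have range in $V$ and are orthogonal to $\mathcal A\cup\{Z\}$.
4. Choose a uniformly random basis element $Y$ and an independent uniform sign. Set $Z:=Z\pm\gamma Y$ and go to line 2.
5. Negate $Z$ if necessary, so that at least $r/4$ eigenvalues are at most $-1+\gamma$. Let $Z'$ result from changing these eigenvalues to $-1$.
6. Return $Z$ and a matrix $G$ with $\lfloor3r/4\rfloor$ rows such that $G^TG=\mathrm{Id}+Z'$.

---
**Algorithm 2:** Embed$(p,k,m)$

**Input:** A signal $p$ and integers $k\ge1$, $m\ge6$.
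**Output:** A linear image of $p$ of dimension at most $m$.

1. Let $r$ be the current dimension. If $r\le m$, return $p$.
2. Compute the tests $\mathcal T$ of Lemma 9 for $p$, with $h=\lceil3\log_2r\rceil$.
3. Let $\mathcal A$ consist of the $\lfloor r^2/32\rfloor$ tests of largest nuclear norm, or all tests if there are fewer.
4. Repeat ReduceRank$(r,\mathcal A)$ until inequality (3) holds for $\mathcal T$.
5. Set $p:=Gp$ and go to line 1.

---

### 2.2 A Dimension-Free Summary

If the summary need not itself be a signal, it is enough to store the traces of the large tests, together with some bookkeeping.

**Theorem 4.** *For every signal $p$ and every $k\ge1$, there is a summary of $O((k/\varepsilon)\log^6(1/\varepsilon))$ numbers from which $\operatorname{cost}(p,\pi)$ can be computed within a factor $1\pm\varepsilon$ for every $k$-partition $\pi$. If the entries of $p$ are integers, and their magnitudes, $d$ and $1/\varepsilon$ are polynomial in $n$, then $O(\log n)$ bits per number suffice.*

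## 3 Lower Bounds

### 3.1 Dimension

**Theorem 5.** *Let $k\ge3$. For each statement below there is a signal for which it holds, whatever the offset.*

*(a) Every linear $(k,\varepsilon)$-embedding has dimension $\Omega(\min\{(k/\varepsilon)^{2/5},\varepsilon^{-2}\})$.*

*(b) If $k\ge\varepsilon^{-7}$, every linear $(k,\varepsilon)$-embedding has dimension $\Omega(\varepsilon^{-2}\log k)$.*

*(c) Every $(k,\varepsilon)$-embedding, linear or not, has dimension $\Omega(\varepsilon^{-2/5})$.*

*(d) Every $(k,\varepsilon)$-embedding $Gp$ in which $G$ has orthonormal rows has dimension $\Omega(k/\varepsilon)$.*

If $k\le\varepsilon^{-7}$, then $\log(k/\varepsilon)=O(\log(1/\varepsilon))$, so (a) matches Theorem 3 up to $O(\log^{13/5}(1/\varepsilon))$. For larger $k$, (b) matches it up to a constant.

Parts (a) and (d) use signals made of isolated spikes. As in [16, supplementary Claim 5], two breakpoints can single out one time step. For (c), we hide $D^2$ bits in a signal of length $O(D)$, so that each bit can be read from the cost of a 3-partition.

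### 3.2 Summary Size

**Theorem 6.** *For every $k\ge3$ and $\varepsilon$, there are arbitrarily large $n$ such that any summary giving all $k$-partition costs within $1\pm\varepsilon$ needs $\Omega((k/\varepsilon)\log n)$ bits on some signal in $\{0,1\}^n$.*

## 4 Conclusions

For $k\ge3$ we have determined, up to powers of $\log(1/\varepsilon)$, both the linear dimension and the summary size needed to compare all segmentations. Our lower bounds do not cover $k=2$. We also leave open the best nonlinear dimension when $k$ grows, and whether comparable maps can be found in a stream.

---

# Supplementary Material

## A 1-Segment Estimates

We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For vectors, let $x\circ y=(xy^T+yx^T)/2$. Then $\|x\circ y\|_*\le\|x\|\|y\|$.

Let $\Pi_I$ be the orthogonal projection of $\mathbb R^I$ on the affine functions, and let $p_I$ consist of the rows of $p$ in $I$. The *scatter matrix* of $I$ is
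$$C_I(p)=p_I^T(\mathrm{Id}-\Pi_I)p_I.$$
It is positive semidefinite, has trace $c_I(p)$, and vanishes if $|I|\le2$. Subtracting an affine function from $p$ does not change it. Moreover, $c_I(Gp)=\langle G^TG,C_I(p)\rangle$.

**Claim 7.**

*(i) The costs of disjoint subintervals of $I$ sum to at most $c_I(p)$.*

*(ii) Every entry of $\Pi_I$ has absolute value at most $4/|I|$.*

*(iii) $\|C_I(y)-C_I(z)\|_*\le\big(\sqrt{c_I(y)}+\sqrt{c_I(z)}\big)\|y-z\|_I$.*

*(iv) If $J\subseteq I$ are intervals with $|J|\ge\max\{2,|I|/3\}$ and $\ell$ is affine, then $\|\ell\|_I\le30\|\ell\|_J$.*

*Proof.* (i) Use the best line of $I$ on each subinterval.

(ii) The case $|I|=1$ is clear. If $I$ has length $L\ge2$ and midpoint $\bar t$, then
$$\Pi_I(s,t)=\frac1L+\frac{12(s-\bar t)(t-\bar t)}{L(L^2-1)},\tag{1}$$
and $|s-\bar t|,|t-\bar t|\le(L-1)/2$.

(iii) Put $A=(\mathrm{Id}-\Pi_I)y_I$ and $B=(\mathrm{Id}-\Pi_I)z_I$. Then $A^TA-B^TB=A^T(A-B)+(A-B)^TB$. Apply $\|X^TY\|_*\le\|X\|_F\|Y\|_F$ to both terms.

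(iv) Write $\ell(t)=a+b(t-\bar t)$, where $\bar t$ is now the midpoint of $J$. Then
$$\|\ell\|_J^2\ge|J|\|a\|^2+|J|^3\|b\|^2/16,\qquad \|\ell\|_I^2\le6|J|\|a\|^2+54|J|^3\|b\|^2.$$
Thus $\|\ell\|_I^2\le864\|\ell\|_J^2$. $\square$

## B Windows and Patches

Fix $p$, $k$ and an integer $h\ge1$. Put $\sigma=\mathrm{OPT}/k$ and $w_I=c_I(p)+\sigma$. Every $k$-partition satisfies
$$\sum_{I\in\pi}w_I\le2\operatorname{cost}(p,\pi).\tag{2}$$
It therefore suffices to approximate each $c_I(p)$ within $O(\varepsilon w_I)$. The numbers $w_I$ may span arbitrarily many scales. The next lemma reduces them all to $O(kh)$ local problems.

**Lemma 8.** *There are $O(k)$ windows and $O(kh)$ patches with the following properties. A window is an interval $W$ with a function $g_W$ that has at most three affine pieces. A patch is an interval $U$ with an affine function $\ell_U$. Every interval $I$ with $|I|\ge3$ is assigned to a window or patch that contains it, and:*

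*(a) if $I$ is assigned to a window $W$, then $c_I(g_W)\le8w_I$ and $\|p-g_W\|_I^2\le8\cdot4^{-h}w_I$;*

*(b) if $I$ is assigned to a patch $U$, then $\Lambda_U:=\|p-\ell_U\|_U^2=O(w_I)$.*

*Proof.* **Initial blocks.** We start as in the balanced partition of [16]. In each interval of an optimal $k$-partition, repeatedly cut off the longest prefix of cost at most $\sigma$. If $\sigma=0$, this gives at most $k$ blocks. Otherwise, the union of two consecutive blocks of the same interval costs more than $\sigma$. By Claim 7(i), an interval of cost $c$ yields at most $2c/\sigma+1$ blocks. Hence there are at most $3k$ blocks.

**Windows.** Repeatedly merge the two adjacent blocks whose union is cheapest, until one block remains. A window is a run of at most three consecutive blocks in any of these partitions. There are at most $9k$ runs initially, and each merge creates at most six. So there are at most $27k$ windows.

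On each block $X$ of a window $W$, let $g_W$ equal the best line $\ell_X$ for $p$ on $X$. Put $s_W=\|p-g_W\|_W^2$.

Given $I$, take the first partition in which $I$ meets at most three blocks. Let $W$ be the window that they form, and write $g=g_W$. At every earlier merge, $I$ met at least four blocks and so contained two adjacent ones. The block created by that merge thus cost at most $c_I(p)$. Hence each block of $W$ costs at most $w_I$, and
$$s_W\le3w_I,\qquad c_I(g)\le2c_I(p)+2s_W\le8w_I.$$
If $c_I(g)\ge4^hs_W$, assign $I$ to $W$. Then (a) holds.

**Patches.** Suppose instead that $c_I(g)<4^hs_W$. Let $X$ be the leftmost block of $W$ that maximizes $|X\cap I|$.

If $|X\cap I|=1$, then $I$ consists of a one-point middle block and its two neighbouring points. Each window has at most one such interval. Make it its own patch, with its own best line, so that $\Lambda_U=c_I(p)$.

Otherwise $|X\cap I|\ge\max\{2,|I|/3\}$. Let $j\in\{0,\dots,h\}$ be least with $c_I(g)\le4^js_W$, and give $I$ the label $(W,X,j)$. By minimality,
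$$4^js_W\le\max\{s_W,4c_I(g)\}\le32w_I.$$
Let $\ell$ be the best line for $g$ on $I$. Since $g=\ell_X$ on $X$, Claim 7(iv) gives
$$\|g-\ell_X\|_I\le\|g-\ell\|_I+30\|\ell-g\|_{X\cap I}\le31\sqrt{4^js_W}.$$

For each label that occurs, let $U$ be the union of $X$ and all intervals with that label. Assign these intervals to $U$, and put $\ell_U=\ell_X$. All of them meet $X$, so $U$ is an interval inside $W$. The set $U\setminus X$ is covered by two of them, one reaching furthest left and one furthest right. Therefore
$$\Lambda_U\le2s_W+2\|g-\ell_X\|_U^2\le2s_W+4\cdot31^2\cdot4^js_W=O(w_I)$$
for every $I$ with this label. There are $O(kh)$ labels. $\square$

## C Test Matrices

**Lemma 9.** *There are two families $\mathcal T,\mathcal T'$, each of at most $k2^{O(h)}$ symmetric matrices of nuclear norm at most $1$, such that*
$$\sum_{T\in\mathcal T}\|T\|_*=O(kh^4).$$
*Moreover, every interval $I$ has expansions*
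$$C_I(p)=\sum_{T\in\mathcal T}a_TT+R=\sum_{T\in\mathcal T'}a'_TT+R,$$
*where $\sum|a_T|=O(h^2w_I)$, $\sum|a'_T|=O(w_I)$ and $\|R\|_*=O(2^{-h}w_I)$.*

*Proof.* We may assume $|I|\ge3$. We build tests for each window and each patch of Lemma 8.

**Tests of a window.** The values of $g_W$ span a space of dimension at most six. Take an orthonormal basis $(u_a)$ of it, and put all $u_a\circ u_b$ in both families. If $I$ is assigned to $W$, then
$$C_I(g_W)=\sum_{a,b}\big(u_a^TC_I(g_W)u_b\big)\,u_a\circ u_b.$$
There are at most 36 coefficients, each of absolute value at most $8w_I$. By Claim 7(iii) and Lemma 8(a), the matrix $R=C_I(p)-C_I(g_W)$ has nuclear norm $O(2^{-h}w_I)$. All windows together contribute total norm $O(k)$.

**Tests of a patch.** If $\Lambda_U=0$, then $C_I(p)=0$ for every $I\subseteq U$, and no tests are needed. Otherwise put $y=(p-\ell_U)/\sqrt{\Lambda_U}$ on $U$. Then $\|y\|_U=1$ and $C_I(p)=\Lambda_UC_I(y)$ for $I\subseteq U$.

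For an interval $J\subseteq U$, let $\phi_{J,1}$ be the unit-norm positive constant function on $J$. Let $\phi_{J,2}$ be the unit-norm increasing affine function on $J$ with mean zero, or $0$ if $|J|=1$. Extend both by zero. Define
$$e_J=\|y\|_J^2,\qquad E_J=\sum_{t\in J}y_ty_t^T,\qquad x_{J,a}=\sum_{t\in J}\phi_{J,a}(t)y_t.$$
Then $\|E_J\|_*=e_J$ and $\|x_{J,a}\|^2\le e_J$.

Cut $U$ into *atoms* from left to right. Each atom is the longest remaining prefix $J$ with $e_J\le4^{-h}$, or one point if there is no such nonempty prefix. The union $J$ of two consecutive atoms has $e_J>4^{-h}$, so there are at most $2\cdot4^h+1$ atoms. Build a balanced binary tree over them, with $H=O(h)$ levels, and identify its nodes with intervals.

For nodes $J,J'$ that are equal or disjoint, let $\operatorname{hull}(J,J')$ be the smallest interval containing both, and put
$$\mu(J,J')=\frac{\sqrt{|J||J'|}}{|\operatorname{hull}(J,J')|}\le1.$$
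Put in $\mathcal T$ the matrix $E_J$ for every node, and the matrices $\mu(J,J')\,x_{J,a}\circ x_{J',b}$ for all such pairs and all $a,b\in\{1,2\}$. Put in $\mathcal T'$ the matrices $E_J$ and $x_{J,a}\circ x_{J,b}$ for every union $J$ of consecutive atoms. Each family gains $2^{O(h)}$ tests of nuclear norm at most $1$.

**Expansions.** Let $I$ be assigned to $U$. Let $I'$ be the union of the atoms inside $I$, and let $y'$ equal $y$ on $I'$ and zero elsewhere. The set $I\setminus I'$ lies in at most two atoms, neither of which is a single point. Thus $\|y-y'\|_I^2\le2\cdot4^{-h}$. By Claim 7(iii) and Lemma 8(b), the matrix
$$R=\Lambda_U\big(C_I(y)-C_I(y')\big)$$
has nuclear norm $O(2^{-h}w_I)$.

Let $J_1,\dots,J_\nu$ be any partition of $I'$ into intervals, with $\nu=0$ if $I'$ is empty. The columns of $y'-\sum_{i,a}\phi_{J_i,a}x_{J_i,a}^T$ are orthogonal to all affine functions on $I$. Therefore
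$$C_I(y')=\sum_iE_{J_i}-\sum_{i,j,a,b}\big(\phi_{J_i,a}^T\Pi_I\phi_{J_j,b}\big)\,x_{J_i,a}\circ x_{J_j,b}.$$
Taking the single interval $I'$ gives an expansion over $\mathcal T'$ with $\sum|a'_T|\le5\Lambda_U=O(w_I)$.

For $\mathcal T$, take the maximal tree nodes inside $I$. There are $\nu\le2H$ of them. By Claim 7(ii) and $\|\phi_{J,a}\|_1\le\sqrt{|J|}$,
$$|\phi_{J_i,a}^T\Pi_I\phi_{J_j,b}|\le\frac{4\sqrt{|J_i||J_j|}}{|I|}\le4\mu(J_i,J_j).$$
Hence $\sum|a_T|\le(\nu+16\nu^2)\Lambda_U=O(h^2w_I)$.

**Total norm.** Nodes on one level are disjoint, so $\sum_Je_J\le H$. The tests in $\mathcal T$ that involve a single node thus have total norm $O(H)$.

Group the disjoint pairs by their lowest common ancestor $V$, with children $V_-$ and $V_+$. Represent each time step by a unit interval. On each side of the boundary between $V_-$ and $V_+$, use the distance to that boundary as the coordinate. Define two functions on $(0,\infty)$ by
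$$F_\pm=\sum_{\text{nodes }J\subseteq V_\pm}\sqrt{e_J/|J|}\;\mathbf 1_J.$$
Each level contributes a function of $L^2$ norm at most $\sqrt{e_V}$. Hence $\|F_\pm\|_2\le H\sqrt{e_V}$.

If $u$ is a coordinate in $J\subseteq V_-$ and $v$ is one in $J'\subseteq V_+$, then $u+v\le|\operatorname{hull}(J,J')|$. It follows that
$$\sum_{J\subseteq V_-,\ J'\subseteq V_+}\mu(J,J')\sqrt{e_Je_{J'}}\le\int_0^\infty\!\!\int_0^\infty\frac{F_-(u)F_+(v)}{u+v}\,du\,dv.$$
Hilbert's inequality [8] bounds this integral by $\pi\|F_-\|_2\|F_+\|_2\le4H^2e_V$. Summing over $V$ gives $4H^3$. Each patch therefore contributes total norm $O(h^3)$ to $\mathcal T$, and there are $O(kh)$ patches. $\square$

## D Rank Reduction

**Lemma 10.** *Algorithm 1 stops within $r^7$ steps. Its output satisfies $\|Z\|_{\rm op}\le1$, $\|G^TG-\mathrm{Id}-Z\|_{\rm op}\le r^{-3}$, and $\langle Z,A\rangle=0$ for all $A\in\mathcal A$. For any fixed family $\mathcal T$ of $N\ge1$ symmetric matrices, with probability at least $1/2$,*
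$$|\langle Z,T\rangle|\le6\sqrt{\ln(4N)/r}\;\|T\|_F\quad\text{for all }T\in\mathcal T.\tag{3}$$

*Proof.* The space in line 3 has dimension at least $r^2/8-r^2/32-1\ge r^2/16$. A step changes $Z$ only on its invariant subspace $V$, and by at most $\gamma$ in operator norm. So $\|Z\|_{\rm op}\le1$ throughout. Each step is orthogonal to $\mathcal A$ and to $Z$, and so increases $\|Z\|_F^2$ by exactly $\gamma^2$. Since $\|Z\|_F^2\le r$, there are at most $r/\gamma^2=r^7$ steps.

At the end, at least $r/2$ eigenvalues have absolute value at least $1-\gamma$, so line 5 is well defined. The matrix $\mathrm{Id}+Z'$ is positive semidefinite of rank at most $3r/4$. Hence $G$ exists, and $\|Z'-Z\|_{\rm op}\le\gamma$.

Let $\|T\|_F=1$. During the walk, $\langle Z,T\rangle$ is a martingale whose increments are bounded by $\gamma$. By Bessel's inequality, each conditional variance is at most $16\gamma^2/r^2$. Their sum is at most $v=16/r$. Freedman's inequality [7] states that such a martingale satisfies
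$$\Pr\big[|\langle Z,T\rangle|\ge\lambda\big]\le2\exp\Big(-\frac{\lambda^2}{2v+2\gamma\lambda/3}\Big).$$
Take $\lambda=6\sqrt{\ln(4N)/r}$. If $\lambda>\sqrt r$, then (3) follows from $\|Z\|_F\le\sqrt r$. Otherwise the right side is at most $2e^{-r\lambda^2/33}\le1/(2N)$, and a union bound applies. Negating $Z$ does not affect (3). $\square$

## E $(k,\varepsilon)$-Embedding

**Lemma 11.** *For $r\ge6$, every signal $p$ in $\mathbb R^r$ has a linear image in $\mathbb R^{\lfloor3r/4\rfloor}$ that changes the cost of each $k$-partition by a relative error of at most*
$$\eta(r)=C\min\Big\{1,\frac{k\ln^6r}{r^2}\Big\}\sqrt{\frac{\ln(kr)}r},$$
*where $C$ is an absolute constant.*

*Proof.* Apply Lemma 9 with $h=\lceil3\log_2r\rceil$. Both families have at most $kr^{O(1)}$ members. Choose $\mathcal A$ as in Algorithm 2. Every test in $\mathcal T\setminus\mathcal A$ then has $\|T\|_F\le\|T\|_*=O(kh^4/r^2)$. If (3) holds, then
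$$\begin{aligned}|c_I(Gp)-c_I(p)|&\le\sum_{T\in\mathcal T\setminus\mathcal A}|a_T||\langle Z,T\rangle|+\|R\|_*+r^{-3}c_I(p)\\&=O\Big(h^2\cdot\frac{kh^4}{r^2}\sqrt{\frac{\ln(kr)}r}+r^{-3}\Big)w_I.\end{aligned}$$
Using $\mathcal T'$ and $\mathcal A=\emptyset$ instead gives $O(\sqrt{\ln(kr)/r}+r^{-3})w_I$. In both bounds the first term absorbs $r^{-3}$. Take the better choice, sum over the intervals of a partition, and use (2). $\square$

*Proof of Theorem 3.* Let $m\ge6$. Apply Lemma 11 repeatedly, each time to the current signal, while the dimension exceeds $m$. For $r\ge m$,
$$\eta(r)\le\eta(m)\big(1+\ln(r/m)\big)^{13/2}(m/r)^{1/2}=O\big(\eta(m)(m/r)^{1/4}\big).$$
Read backwards, the dimensions at which we apply the lemma start above $m$ and grow by factors of at least $4/3$. So the relative errors sum to $O(\eta(m))$.

If $m$ is a sufficiently large constant multiple of either expression in the theorem, this sum is at most $\varepsilon/2$. The composed map then changes each cost by a factor in $[1-\varepsilon/2,e^{\varepsilon/2}]\subseteq[1-\varepsilon,1+\varepsilon]$.

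**Running time.** We may assume $k\le n$. There are $O(\log d)$ rounds. In each round, dynamic programming gives an optimal partition, and the polynomially many tests are explicit. Inequality (3) can be checked, and it takes at most two runs of Algorithm 1 in expectation. $\square$

## F The Summary

*Proof of Theorem 4.* Apply Lemma 9 with $h=\lceil\log_2(C/\varepsilon)\rceil$, and put $\tau=\varepsilon/(Ch^2)$, for a large constant $C$. Round the trace of each patch test in $\mathcal T$ towards zero to a multiple of $\tau$. Since $|\operatorname{tr}T|\le\|T\|_*$, only $O(kh^4/\tau)=O(kh^6/\varepsilon)$ rounded traces are nonzero. Store:

1. the initial blocks and the order of the merges;
2. for each window, $s_W$ and the Gram matrix of the at most six coefficient vectors of $g_W$;
3. for each patch, its label (or its window, for an exceptional three-point patch) and $\Lambda_U$;
4. each nonzero rounded trace, with its patch, its indices $a,b$ if any, and the endpoints of its nodes and of their parents.

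To estimate $c_I(p)$, return $0$ if $|I|\le2$. Otherwise, items 1 and 2 determine $W$, $c_I(g_W)$ and the assignment of $I$. If $I$ is assigned to $W$, return $c_I(g_W)$.

If $I$ is assigned to a patch, return $\sum a_T\operatorname{tr}T$ with the rounded traces. The coefficient of each stored test is computable. Indeed, a node is maximal in $I$ exactly when it lies in $I$ and has no parent that does, and $\phi_{J,a}^T\Pi_I\phi_{J',b}$ depends only on $a$, $b$ and endpoints.

The error is $O(\tau h^2+2^{-h})w_I\le\varepsilon w_I/2$. Now sum over the partition and use (2).

For integer inputs as in the theorem, the least-squares lines have rational coefficients of $O(\log n)$ bits, with a common denominator on each interval. The numbers in items 2 and 3 are then also rationals of $O(\log n)$ bits. A rounded trace is specified by an integer of absolute value at most $1/\tau$. $\square$

## G No Smaller Embedding for $k\ge3$

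Put $\kappa=\lfloor(k-1)/2\rfloor\ge k/4$. A $k$-partition can isolate any $\kappa$ time steps as singletons.

Suppose that a signal $y$ has at most $M$ nonzero points and $|I|\ge12M/\varepsilon$. Claim 7(ii) gives
$$\|\Pi_Iy_I\|_F^2\le\frac4{|I|}\Big(\sum_{t\in I}\|y_t\|\Big)^2\le\frac\varepsilon3\|y\|_I^2.$$
Consequently,
$$(1-\varepsilon/3)\|y\|_I^2\le c_I(y)\le\|y\|_I^2.\tag{4}$$

The *spike signal* of $v_1,\dots,v_M$ lists these vectors with $\lceil12M/\varepsilon\rceil$ zeros before, between and after them.

**Lemma 12.** *Let $E=\sum_i\|v_i\|^2$. If $G$ gives a linear $(k,\varepsilon)$-embedding of the spike signal, then every $S\subseteq[M]$ with $|S|\le\kappa$ satisfies*
$$\Big|\sum_{i\in S}\big(\|Gv_i\|^2-\|v_i\|^2\big)\Big|\le4\varepsilon E.$$

*Proof.* Let $\pi_S$ isolate the spikes in $S$ and have no other breakpoints. Inequality (4) applies to all its other intervals, for both $p$ and $Gp$. Taking $S=\emptyset$ and using $\Delta\ge0$ gives
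$$\sum_i\|Gv_i\|^2\le\frac{1+\varepsilon}{1-\varepsilon/3}E\le3E.$$
So for both signals, the cost of $\pi_S$ is less than the total squared norm of the spikes outside $S$ by an amount in $[0,\varepsilon E]$. Definition 2 now yields
$$\Big|\Delta+\sum_{i\notin S}\big(\|Gv_i\|^2-\|v_i\|^2\big)\Big|\le2\varepsilon E.$$
Compare this with the same inequality for $S=\emptyset$. $\square$

**Lemma 13.** *There is an integer constant $A$ such that, for every $D\ge1$, there are $M=AD^2$ vectors $v_i\in\mathbb R^D$ with the following properties. First, $\sum_i\|v_i\|^2\le4MD$. Second, for every symmetric $Y$, at least $M/700$ indices satisfy $|v_i^TYv_i|\ge\|Y\|_F$.*

*Proof.* Draw the vectors independently from the standard Gaussian distribution. By Markov's inequality, the first property holds with probability at least $3/4$.

For a Gaussian $v$ and $Y\neq0$, the variable $Q=v^TYv$ has $\mathbb EQ^2=(\operatorname{tr}Y)^2+2\|Y\|_F^2$. Gaussian hypercontractivity [9] gives $\mathbb EQ^4\le81(\mathbb EQ^2)^2$ for polynomials of degree at most two. By the Paley–Zygmund inequality,
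$$\Pr\big[|Q|\ge\|Y\|_F\big]\ge\Pr\big[Q^2\ge\tfrac12\mathbb EQ^2\big]\ge\frac1{324}.$$

Each set $\{v:|v^TYv|\ge\|Y\|_F\}$ is a union of two halfspaces in the entries of $vv^T$. These sets therefore have VC dimension $O(D^2)$. The Vapnik–Chervonenkis theorem [17] says that, for fixed accuracy and confidence, a sample of size linear in the VC dimension estimates the probabilities of all sets in the class. For large $A$, with probability at least $3/4$, every empirical frequency is thus at least $1/324-1/700>1/700$. Both properties then hold with positive probability. $\square$

*Proof of Theorem 5.* **(a)** Take the spike signal of the vectors in Lemma 13, and suppose that $G$ has $m\le D/2$ rows. Then $Y=G^TG-\mathrm{Id}$ has the eigenvalue $-1$ with multiplicity at least $D/2$, so $\|Y\|_F\ge\sqrt{D/2}$.

At least $M/1400$ of the numbers $v_i^TYv_i$ have a common sign and absolute value at least $\sqrt{D/2}$. Apply Lemma 12 to $\kappa$ of them, or to all of them if there are fewer. This gives
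$$\min\{k/4,\ AD^2/1400\}\sqrt{D/2}\le16\varepsilon AD^3.$$
Hence $D\ge c\min\{(k/\varepsilon)^{2/5},\varepsilon^{-2}\}$ for an absolute $c>0$. If $D$ is the largest positive integer below this threshold, every linear embedding must have $m>D/2$. If there is no such integer, the claim follows from $m\ge1$.

**(b)** Larsen and Nelson [11, Theorem 3] give, for $D>1$ and $\varepsilon<1/2$, a set of $D^3+D$ vectors in $\mathbb R^D$ with the following property. Every linear map that preserves their squared norms within $1\pm\varepsilon$ has $\Omega(\min\{D,\varepsilon^{-2}\log D\})$ rows.

Take the largest $D$ with $3(D^3+D)\le k$, and concatenate the triples $(0,v,0)$ over these vectors. The partition into singletons has cost zero, which forces $\Delta=0$. The partition that keeps only the triple of $v$ together costs $\frac23\|v\|^2$ on $p$ and $\frac23\|Gv\|^2$ on $Gp$. So $G$ preserves all the squared norms within $1\pm\varepsilon$. Finally, $D=\Theta(k^{1/3})$ and $\varepsilon^{-2}\log k\le k^{2/7}\log k=O(D)$.

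**(c)** For a sign matrix $s\in\{\pm1\}^{D\times D}$, let $u_1,\dots,u_D$ be the standard basis of $\mathbb R^D$, and put $v_b=D^{-1/2}\sum_as_{ab}u_a$. The signal $p^s$ consists of the triples $(u_a,-2u_a,u_a)$ for $a\in[D]$, then three zeros, then the triples $(v_b,-2v_b,v_b)$ for $b\in[D]$. Its length is $n=6D+3$, and its squared norm is $12D$.

Let $\pi_{ab}$ be the 3-partition whose middle interval starts at the last point of the triple of $u_a$ and ends at the first point of the triple of $v_b$. The length $L$ of this interval satisfies $5\le L\le6D$. We have
$$\operatorname{cost}(p^s,\pi_{ab})=12D-\sum_{I\in\pi_{ab}}\|\Pi_Ip^s_I\|_F^2.$$
A complete triple is orthogonal to every affine function, so only the two cut triples contribute to the sum. Since $u_a$ and $v_b$ are unit vectors, the only term that depends on $s$ is the cross term between the endpoints of the middle interval. By (1), the corresponding entry of $\Pi_I$ is
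$$-\frac{2(L-2)}{L(L+1)}\le-\frac1L.$$
As $\langle u_a,v_b\rangle=s_{ab}/\sqrt D$, we obtain
$$\operatorname{cost}(p^s,\pi_{ab})=\theta_{ab}+\beta_{ab}s_{ab},\qquad \beta_{ab}\ge\frac1{3D^{3/2}},$$
where $\theta_{ab}$ and $\beta_{ab}$ do not depend on $s$.

Take the largest positive integer $D$ with $D^{5/2}<1/(36\varepsilon)$. If none exists, the claim is trivial. Now $12\varepsilon D<\beta_{ab}$, so every embedding $(q,\Delta)$ of $p^s$ satisfies
$$\operatorname{sign}\big(\operatorname{cost}(q,\pi_{ab})+\Delta-\theta_{ab}\big)=s_{ab}\quad\text{for all }a,b.$$
Suppose that every $p^s$ embeds in dimension $m$. Then $N=D^2$ fixed polynomials of degree at most two, in $z=nm+1$ real variables, take all $2^N$ strict sign patterns.

We finish with the counting argument used for sign rank in [2]. Warren's theorem [18] states that, for $N\ge z$, such polynomials take at most $(8eN/z)^z$ strict sign patterns. Since $2^x>8ex$ for $x\ge8$, we must have $z>N/8$. As $z\le10Dm$, this gives $m>D/80=\Omega(\varepsilon^{-2/5})$.

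**(d)** Take the spike signal of the standard basis $v_1,\dots,v_M$ of $\mathbb R^M$, where $M=\lfloor\kappa/(10\varepsilon)\rfloor\ge\kappa$. If $G$ has $m$ orthonormal rows, then $\sum_i\|Gv_i\|^2=m$. Let $S$ index the $\kappa$ smallest terms. Lemma 12 gives
$$\kappa(1-m/M)\le4\varepsilon M\le0.4\kappa.$$
Hence $m\ge0.6M=\Omega(k/\varepsilon)$. $\square$

## H No Smaller Summary for $k\ge3$

*Proof of Theorem 6.* Let $M=\lfloor\kappa/(5\varepsilon)\rfloor\ge2\kappa$, and take any integer $L\ge12M/\varepsilon$. Divide $n=(2M+1)L$ time steps into stretches of length $L$. For a word in $[L]^M$, form the signal that has a single $1$ in each even-numbered stretch, at the position given by the corresponding letter, and zeros elsewhere.

At most $2^ML^{M/2}$ words differ from a given word in fewer than $\kappa$ places. A greedy choice therefore gives at least $(\sqrt L/2)^M$ words, any two of which differ in at least $\kappa$ places.

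Given two of these signals, isolate $\kappa$ ones of the first that are zeros of the second. Every other interval of this partition contains an odd-numbered stretch. By (4), the first signal has cost at most $M-\kappa$, and the second has cost at least $(1-\varepsilon/3)M$. Since $3\varepsilon M<\kappa$,
$$(1+\varepsilon)(M-\kappa)<(1-\varepsilon)(1-\varepsilon/3)M.$$
The two signals thus need different summaries. Some summary has $\Omega(M\log L)$ bits, and this is $\Omega((k/\varepsilon)\log n)$ because $n\le L^2$. $\square$
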